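# A short proof of posterior propriety for Bayesian adaptive smoothing splines

Claude

*Autonomous unpublished manuscript*

**Abstract** Bayesian adaptive smoothing splines fit inhomogeneous curves by giving each $p$th order difference its own precision. Yue, Speckman and Sun put a first order random walk prior on the log precisions and the invariance prior on the error variance. For $n>p$ observations with $p$th differences not all zero, they showed that the posterior is proper if the smoothing parameters $(\xi_1,\xi_2)$ have a proper prior with $E\xi_2^{-(n-p)/2}<\infty$. We prove this theorem from one pointwise inequality and elementary integration, and obtain an explicit bound on the normalizing constant. We also show that the moment condition can be dropped when no $p$th difference of the data is zero.

**Keywords** Adaptive smoothing · Gaussian Markov random field · Invariance prior · Posterior propriety

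## 1 Introduction

Adaptive spline models let the amount of smoothing change along a curve. Their Bayesian versions have several layers of precision parameters, and improper priors on some of these are attractive. The posterior must then be shown to exist, since a Gibbs sampler may give no warning when it does not (Hobert and Casella 1996). For Bayesian adaptive smoothing splines (BASS), this is Theorem 1 of Yue et al. (2012). We give a proof of that theorem which (a) keeps its hypotheses, (b) needs no auxiliary lemmas, and (c) shows where its moment condition comes from.

The original proof first integrates out the curve and then estimates the resulting determinants and quadratic form. It uses five lemmas, including an eigenvalue inequality of Marshall and Olkin, a Brownian motion bound for the extreme log precision, and a stochastic ordering argument. A last integral is then estimated over three ranges. Here we bound the prior before integrating anything: *the adaptive prior is at most a non-adaptive prior plus a flat prior, and the flat term is needed only when the global precision is small.* The first term gives a gamma integral. The second gives exactly the moment in the theorem.

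Several ingredients come from earlier work. Yue et al. (2012) already compare the adaptive and non-adaptive penalties through the smallest log precision, and in their last step they cut a half-normal proxy for that variable at one. What is new is to standardize the log precisions and make the cut at the outset, in the prior itself. The gamma integral is the usual calculation for non-adaptive splines, whose posteriors were studied by Speckman and Sun (2003) and Sun and Speckman (2008).

We know of no other proof of the theorem. Yue and Speckman (2010) treat a two-dimensional analogue, with a proof in a supplement that we have not examined. Mascaretti and Kowal (2026) establish propriety for adaptive trend filtering on graphs, but with a proper prior on the error variance.

Section 2 states the model and the theorem and examines its hypotheses. Section 3 carries the argument over to mixed models, and Sect. 4 concludes. The proof of the main theorem is Appendix A.1, which uses none of the other results.

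## 2 Bayesian adaptive smoothing splines

### 2.1 Adaptive IGMRF priors

Let the observations satisfy

$$y=z+\varepsilon,\qquad \varepsilon\sim N(0,\tau^{-1}I_n). \tag{1}$$

Put $m=n-p\ge1$, and let $B$ be the $m\times n$ matrix of $p$th order differences, which has rank $m$. Throughout we abbreviate $\delta=\tau\xi_1$ and write $[\cdot]$ for a density. The adaptive intrinsic Gaussian Markov random field (IGMRF) prior, given in (11) and (12) of Yue et al. (2012), is

$$[z\mid\tau,\xi_1,\gamma]=\delta^{m/2}\exp\Big(-\frac{\delta}{2}\sum_{k=1}^m e^{\gamma_k}(Bz)_k^2\Big), \tag{2}$$

$$[\gamma\mid\tau,\xi_1,\xi_2]\propto(\delta\xi_2)^{(m-q)/2}\exp\Big(-\frac{\delta\xi_2}{2}\gamma'A^{(q)}\gamma\Big)\quad\text{on }\{\mathbf 1'\gamma=0\}, \tag{3}$$

$$[\tau]=1/\tau. \tag{4}$$

Here $\gamma'A^{(q)}\gamma$ is the sum of squared $q$th order differences of $\gamma\in\mathbb R^m$, and the arbitrary constants in (2) and (4) are set to one. The positive parameters $(\xi_1,\xi_2)$ have a proper prior and may be dependent.

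As in Yue et al. (2012, Sect. 2.2 and Lemma 4), we take $q=1$ unless stated otherwise. The hyperplane in (3) has dimension $m-1$, and $A^{(1)}$ is positive definite on it. Hence (3) says that

$$\gamma=g/\sqrt{\delta\xi_2}, \tag{5}$$

where $g$ is a centered normal vector on the hyperplane whose law does not depend on $(\tau,\xi_1,\xi_2)$. If $m=1$, then $g=0$.

### 2.2 Propriety of the posterior

Let $M(y)$ be the integral of likelihood times prior over $(z,\gamma,\tau,\xi_1,\xi_2)$, with (3) normalized. It is positive, and the posterior is proper exactly when it is finite.

Let $P$ be the orthogonal projection onto the row space of $B$, let $S=\|Py\|^2$, and let $\lambda>0$ be the smallest eigenvalue of $BB'$. Then $S>0$ if and only if $By\ne0$, which holds with probability one.

**Theorem 1** *In model (1)–(4) with $q=1$ and $n>p$, suppose that $[\xi_1,\xi_2]$ is proper and $E\xi_2^{-(n-p)/2}<\infty$. Then the joint posterior of $(z,\tau,\xi_1,\xi_2,\gamma)$ is proper for every $y$ with $By\ne0$. In fact,*

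$$M(y)\le\Gamma\Big(\frac m2\Big)\Big(\frac{2e}{\lambda S}\Big)^{m/2}+\frac2m\,E\|g\|^m\,E\xi_2^{-m/2}. \tag{6}$$

See Appendix A.1. Apart from the bound (6), this is Theorem 1 of Yue et al. (2012). Their statement leaves $q=1$ and $By\neq0$ implicit, but their proof uses both; their $\|d^*\|^2$ is our $S$. Proposition 1 below shows that neither can be omitted.

*Remark 1* The proof uses only that $B$ has rank $m$ and that (5) holds with $E\|g\|^m<\infty$. Like the original, it therefore covers unequally spaced designs. It also allows any other law for $g$ on the hyperplane that has a finite $m$th moment.

### 2.3 Role of the hypotheses

For almost all data the moment condition is unnecessary. Let $a$ and $b$ be the smallest and the largest among the number $1$ and the eigenvalues of $BB'$.

**Theorem 2** *In model (1)–(4) with $q=1$ and $n>p$, suppose that $[\xi_1,\xi_2]$ is proper and no coordinate of $By$ is zero. Then the posterior is proper, and*

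$$M(y)\le\sqrt{2\pi}\,(b/a)^{m/2}\prod_{k=1}^m|(By)_k|^{-1}.$$

This is proved in Appendix A.2 by integrating the invariance prior against a single coordinate, a device familiar from scale families (e.g., Berger et al. 1998). Rounded data can have zero differences, and Fernández and Steel (1998) have stressed that posteriors may fail to exist on such null sets. Part (b) of the next result shows that this happens here.

**Proposition 1** *In model (1)–(4), the following hold.*

(a) *If $q=1$ and $By=0$, the posterior is improper for every proper $[\xi_1,\xi_2]$.*

(b) *If $q=1$, $m\ge2$ and $0<\alpha<m/2$, there is a proper $[\xi_1,\xi_2]$ with $E\xi_2^{-\alpha}<\infty$ for which the posterior is improper when $By=(1,0,\ldots,0)'$.*

(c) *If $2\le q<m$, then for every proper $[\xi_2]$ there is an independent proper $[\xi_1]$ for which the posterior is improper for all $y$.*

The examples are constructed in Appendix A.3.

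## 3 Additive models and adaptive P-splines

Write $D_\gamma=\operatorname{diag}(e^{\gamma_1},\ldots,e^{\gamma_m})$, and consider $N$ observations from

$$y=X\beta+Zu+\varepsilon,\quad \varepsilon\sim N(0,\tau^{-1}I_N),\quad u\sim N\big(0,(\delta D_\gamma)^{-1}\big),\quad[\beta,\tau]\propto1/\tau. \tag{7}$$

Here $\gamma$ is given by (5), with $g$ any fixed centered normal vector. The adaptive P-spline of Yue et al. (2012) has this form. So does their additive model, on setting $u=Bz$ and moving the component of $z$ in the null space of $B$ into $\beta$. Let $\mathcal C(\cdot)$ denote a column space.

**Theorem 3** *In model (7), let $X$ have full column rank $N-r$ with $r\ge1$, and let $[\xi_1,\xi_2]$ be proper. The posterior is proper in each of the following cases.*

Case 1 *$y\notin\mathcal C(X,Z)$.*

Case 2 *$\mathcal C(X,Z)=\mathbb R^N$, $y\notin\mathcal C(X)$ and $E(\xi_1\xi_2)^{-r/2}<\infty$.*

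See Appendix A.4. Case 1 means that the residual sum of squares is positive. Yue et al. use this condition to prove their Theorem 3 and Case 1 of their Theorem 2, and our bound in this case is theirs. Case 2 corresponds to their second case, with at most one observation per location. Their statement of it also admits $r=0$. That value must be excluded, because integrating out $\beta$ then leaves the divergent integral $\int_0^\infty d\tau/\tau$.

## 4 Summary and discussion

With a first order prior on the log precisions, the propriety theorem for BASS reduces to two observations. When $\|\gamma\|\le1$, the prior is dominated by that of a non-adaptive spline. When $\|\gamma\|>1$, the precision $\delta$ is less than $\|g\|^2/\xi_2$, and integrating the factor $\delta^{m/2}$ over this range produces $E\xi_2^{-m/2}$.

For $m\ge2$, the exponent cannot be lowered if all proper joint priors and all data with $By\ne0$ are to be covered. If no coordinate of $By$ is zero, any proper prior on $(\xi_1,\xi_2)$ may be used.

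## Appendix A. Proofs

All integrands are non-negative, so Tonelli's theorem justifies each change in the order of integration. Unless stated otherwise, $E$ averages over $g$ and $(\xi_1,\xi_2)$, which are independent. We use repeatedly that $d\tau/\tau=dt/t$ when $t$ is a constant multiple of $\tau$.

### A.1 Proof of Theorem 1

By (5),

$$M(y)=E\int_0^\infty L\,\frac{d\tau}{\tau},\qquad L=\int_{\mathbb R^n}[y\mid z,\tau]\,[z\mid\tau,\xi_1,\gamma]\,dz\quad\text{at }\gamma=\frac{g}{\sqrt{\delta\xi_2}}. \tag{8}$$

Put $c=\lambda/e$. If $\delta\ge\|g\|^2/\xi_2$, then $\|\gamma\|\le1$, so

$$\sum_k e^{\gamma_k}(Bz)_k^2\ge e^{-1}\|Bz\|^2\ge c\|Pz\|^2.$$

For smaller $\delta$, bound the exponential in (2) by one. Thus, for all $\delta$,

$$[z\mid\tau,\xi_1,\gamma]\le\delta^{m/2}e^{-c\delta\|Pz\|^2/2}+\delta^{m/2}\,I\big(\delta<\|g\|^2/\xi_2\big). \tag{9}$$

As a function of $z$, the likelihood is the $N(y,\tau^{-1}I_n)$ density. Choose orthonormal coordinates in which $\|Pz\|^2=z_1^2+\cdots+z_m^2$. Completing the square gives

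$$\int_{\mathbb R}\sqrt{\frac{\tau}{2\pi}}\,e^{-\tau(z_i-y_i)^2/2}\;\delta^{1/2}e^{-c\delta z_i^2/2}\,dz_i=t^{1/2}e^{-cty_i^2/2},\qquad t=\frac{\delta}{1+c\xi_1}.$$

Integrating (9) against the likelihood therefore yields

$$L\le t^{m/2}e^{-cSt/2}+\delta^{m/2}\,I\big(\delta<\|g\|^2/\xi_2\big).$$

For fixed $(g,\xi_1,\xi_2)$, both $t$ and $\delta$ are constant multiples of $\tau$. Hence

$$\int_0^\infty L\,\frac{d\tau}{\tau}\le\int_0^\infty t^{m/2-1}e^{-cSt/2}\,dt+\int_0^{\|g\|^2/\xi_2}\delta^{m/2-1}\,d\delta=\Gamma\Big(\frac m2\Big)\Big(\frac{2}{cS}\Big)^{m/2}+\frac2m\,\frac{\|g\|^m}{\xi_2^{m/2}}.$$

Taking expectations gives (6), which is finite because $S>0$ and the normal vector $g$ has all moments. □

### A.2 Proof of Theorem 2

Put $w=By$. Since $|D_\gamma|=1$, the right side of (2) is $(2\pi)^{m/2}$ times the $N(0,(\delta D_\gamma)^{-1})$ density at $Bz$. If $z\sim N(y,\tau^{-1}I_n)$, then $Bz\sim N(w,\tau^{-1}BB')$. Convolving the two normal densities, we find

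$$L=|V|^{-1/2}\exp\big(-\tfrac12w'V^{-1}w\big),\qquad V=\tau^{-1}BB'+(\delta D_\gamma)^{-1}. \tag{10}$$

Let $v_k=\tau^{-1}+\delta^{-1}e^{-\gamma_k}$ and $s_k=|w_k|/\sqrt{bv_k}$. In the non-negative definite order, $a\operatorname{diag}(v_k)\le V\le b\operatorname{diag}(v_k)$, so

$$L\le a^{-m/2}\prod_k v_k^{-1/2}e^{-s_k^2/2}=(b/a)^{m/2}\prod_k\frac{s_ke^{-s_k^2/2}}{|w_k|}.$$

Fix $(g,\xi_1,\xi_2)$. Because $\mathbf 1'g=0$, there is an index $j$ with $g_j\le0$. For $k\ne j$, use $s_ke^{-s_k^2/2}\le1$. For the remaining factor, note that

$$\tau v_j=1+\xi_1^{-1}\exp\big(|g_j|/\sqrt{\tau\xi_1\xi_2}\big)$$

is non-increasing in $\tau$. Therefore $d\log s_j/d\log\tau\ge1/2$, and

$$\int_0^\infty s_je^{-s_j^2/2}\,\frac{d\tau}{\tau}\le2\int_0^\infty e^{-s^2/2}\,ds=\sqrt{2\pi}.$$

The theorem follows from (8). □

### A.3 Proof of Proposition 1

(a) Here $L=|V|^{-1/2}$ by (10). For fixed $(g,\xi_1,\xi_2)$, we have $\gamma\to0$ and $V\to0$ as $\tau\to\infty$. The integral over $\tau$ in (8) thus diverges.

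(b) Choose $\theta$ with $2\alpha/m<\theta<1$. Give $\xi_2$ a density proportional to $\xi_2^{\theta m/2-1}$ on $(0,1)$, so that $E\xi_2^{-\alpha}<\infty$ and $E\xi_2^{-\theta m/2}=\infty$. Given $\xi_2$, let $\xi_1$ be uniform on $(0,e^{-2/\sqrt{\xi_2}})$.

Restrict (8) to the range $1\le\delta\le\xi_2^{-\theta}$ and to the event $\{g_1\le-1,\ \max_k|g_k|\le2\}$, which has positive probability as $m\ge2$. There $\xi_1\le e^{-\gamma_k}$ for every $k$, so

$$(\delta D_\gamma)^{-1}\le V\le(1+b)(\delta D_\gamma)^{-1}.$$

It follows that $|V|^{-1/2}\ge(1+b)^{-m/2}\delta^{m/2}$ and

$$w'V^{-1}w\le\delta e^{\gamma_1}\le\xi_2^{-\theta}\exp\big(-\xi_2^{-(1-\theta)/2}\big).$$

The last expression is bounded on $0<\xi_2<1$. For some constant $C>0$, then,

$$M(y)\ge C\,E\int_1^{\xi_2^{-\theta}}\delta^{m/2-1}\,d\delta=\infty.$$

(c) The space $H=\{h:A^{(q)}h=0,\ \mathbf 1'h=0\}$ has dimension $q-1\ge1$. Up to a constant factor, (3) now says that $\gamma=h+g/\sqrt{\delta\xi_2}$, where $h$ has Lebesgue measure on $H$ and $g$ is a fixed normal vector on the range of $A^{(q)}$. Formula (10) still holds, and $w'V^{-1}w\le\tau w'(BB')^{-1}w=\tau S$. For independent $\xi_1$ and $\xi_2$, this gives

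$$M(y)\ge e^{-S}\,EF(\xi_1),\qquad F(\xi_1)=E_{g,\xi_2}\int_H\int_1^2|V|^{-1/2}\,\frac{d\tau}{\tau}\,dh.$$

As $\xi_1\to\infty$ with $(g,\xi_2,h,\tau)$ fixed, $|V|^{-1/2}$ tends to $|\tau^{-1}BB'|^{-1/2}$, which is positive and free of $h$. By Fatou's lemma, $F(\xi_1)\to\infty$.

For $j\ge1$, choose $x_j>0$ with $F\ge2^j$ on $[x_j,\infty)$. Let $[\xi_1]$ be the mixture of the uniform laws on $[x_j,x_j+1]$ with weights $2^{-j}$. Then $EF(\xi_1)=\infty$. □

### A.4 Proof of Theorem 3

Let the columns of the $N\times r$ matrix $K$ be an orthonormal basis of $\mathcal C(X)^\perp$. Integrating the likelihood over $\beta$ leaves a constant times

$$\ell=\tau^{r/2}\exp\big(-\tau\|K'(y-Zu)\|^2/2\big).$$

Given $\tau$, the remaining parameters have a proper prior.

*Case 1* Let $\rho>0$ be the distance from $y$ to $\mathcal C(X,Z)$. Then $\ell\le\tau^{r/2}e^{-\tau\rho^2/2}$, which is integrable against $d\tau/\tau$.

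*Case 2* On the range $\tau<\|g\|^2/(\xi_1\xi_2)$, use $\ell\le\tau^{r/2}$. This range contributes at most $(2/r)\,E\|g\|^r\,E(\xi_1\xi_2)^{-r/2}$.

Elsewhere $\|\gamma\|\le1$, so the prior density of $u$ is at most $e^m$ times the $N(0,e\delta^{-1}I_m)$ density. Integrating $\ell$ against the latter gives a constant times the centered normal density at $K'y$ with covariance $\tau^{-1}I_r+e\delta^{-1}K'ZZ'K$.

Put $t=(\tau^{-1}+\delta^{-1})^{-1}=\delta/(1+\xi_1)$. Since $K'Z$ has rank $r$, the eigenvalues of this covariance lie between $c_1/t$ and $c_2/t$, where $c_1,c_2>0$ depend only on $K'Z$. The second range thus contributes at most a constant times

$$\int_0^\infty t^{r/2-1}\exp\big(-t\|K'y\|^2/(2c_2)\big)\,dt,$$

which is finite because $K'y\ne0$. □
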